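# A Short Proof of the Expressive Power of Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng and Lee showed that Low-Rank Adaptation (LoRA) can turn a frozen ReLU network into any shallower target of the same width, once the adapter rank reaches roughly the width times the ratio of the depths. Their proof distributes the singular components of an error matrix among the layers. It must keep the adapted layers invertible along the way, which calls for a non-singularity assumption involving the target. We replace this construction by one rank-one identity and one induction. The proof of exact representation uses no singular value decomposition and inverts no adapted matrix. It gives the same rank thresholds and assumes only that the frozen weights are invertible. The Transformer theorem and an error bound below the threshold follow from the same lemma.

## 1 Introduction

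Low-Rank Adaptation (Hu et al., 2022) fine-tunes a pre-trained network by adding a matrix of small rank to each frozen weight matrix. How large must these ranks be before the adapted network can compute a prescribed target? Zeng and Lee (2024) gave the first answer, for fully connected neural networks (FNN) and for Transformer networks (TFN).

The difficulty in their theorem lies in a statement about products of matrices, which they prove in four steps:

1. Expand the change of the product as a sum with one term per layer.
2. Cut the singular value decomposition (SVD) of the desired change into matching pieces.
3. Solve for each adapter by inverting the layers already adapted.
4. Show, by an inductive rank computation, that these inverses exist.

The last step rests on an assumption about truncated SVDs. A further lemma, argued with conditional densities, shows that random models satisfy this assumption.

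**Our Contributions.** We give a proof that needs none of these steps. We split one factor of the form "identity plus rank one" off the target matrix, so that what remains is closer in rank to the frozen product (Lemma 1). Each factor split off is absorbed by a frozen layer (Lemma 2). The splitting works equally for singular and non-singular matrices, so the induction has no invertibility to maintain.

**Theorem 1 (Informal).** *A frozen FNN with invertible weight matrices can be adapted to agree on a bounded set with any target FNN of the same width and no greater depth, using the ranks found by Zeng and Lee.*

The formal versions are Theorem 3 and Corollary 4. They contain the main result of Zeng and Lee in each of its forms: uniform ranks, random models, and layer-dependent ranks with an arbitrary partition (their Theorem 3, Corollary 4, and the exact part of Theorem 6).

**Theorem 2 (Informal).** *If the weight matrices are invertible, a frozen TFN can be adapted to equal any target TFN of the same size, using ranks of at most half the embedding size, rounded up.*

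The formal version is Theorem 6. We also derive the error bound for ranks below the threshold (Theorem 5). Its constant differs from the one printed by Zeng and Lee, and Appendix A shows that the printed constant cannot hold.

### 1.1 Related Works

**Expressive Power of Adaptation Methods.** The models, the thresholds and the reduction to a matrix problem are due to Zeng and Lee (2024). We keep two devices that they credit to Giannou et al. (2023): large biases that make ReLU layers affine, and a group of frozen layers for each target layer. In the Transformer case we match the same matrix products as Zeng and Lee. Our change is in the matrix argument on which all of this depends.

**Products of Low-Rank Perturbations of the Identity.** Factoring a linear map by enlarging its fixed space one dimension at a time is a classical method (Dieudonné, 1955). Choosing a functional that vanishes on neither a vector nor its image is a standard step in that method. Erdos (1967) factored singular maps into idempotents. The rank-lowering step inside Lemma 1 is an instance of Wedderburn's rank reduction (see Chu et al., 1995).

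The closest recent work is Chen et al. (2026, Theorem A and Proposition G). They write $I+C$ as a product of $\lceil\operatorname{rank}(C)/r\rceil$ perturbations of the identity of rank at most $r$, describe this matrix fact as classical, and apply it to multiplicative adaptation of one frozen matrix. Lemma 2 can be deduced from that fact by conjugating the factors, so we do not claim the factorization as new. We have compared our lemma with their statement, but not with the proof in their appendix. Our contribution is a proof by the single identity (2), with no separate treatment of singular matrices, and the resulting short derivation of the LoRA theorems. No factorization theorem is used below.

### 1.2 Notations

We write $[N]=\{1,\dots,N\}$. Weight matrices are real and $D\times D$, and $\operatorname{col}(E)$ is the column space of $E$. In a product of layers, later layers stand to the left. An empty product is the identity $I$. Bars mark the parameters of the target, and hats mark those of the adapted model. Thus $\widehat W_l=W_l+\Delta W_l$, where $\Delta W_l$ is the adapter.

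We write $\sigma_k(E)$ for the $k$-th largest singular value, with $\sigma_k(E)=0$ for $k>D$. The Eckart–Young–Mirsky theorem (Eckart and Young, 1936; Mirsky, 1960) states that
$$\min_{\operatorname{rank}A\le r}\|E-A\|_2=\sigma_{r+1}(E),$$
with the minimum attained at the truncated SVD $\mathrm{LR}_r(E)$. We use it only for ranks below the threshold.

## 2 Warm up: Linear Models with LoRA

Here the frozen model is a product $P=W_L\cdots W_1$ and the target is a matrix $T$. The following step carries the whole proof.

**Lemma 1.** *Let $P$ be invertible and let $T\ne P$. Then $T=T'(I+N)$ for some matrices $T'$ and $N$ with $\operatorname{rank}N\le1$ and $\operatorname{rank}(T'-P)<\operatorname{rank}(T-P)$.*

*Proof.* Let $E=T-P$, take a unit vector $u\in\operatorname{col}(E)$, and put $w=P^{-1}u$. Since $Tw=u+Ew$ lies in $\operatorname{col}(E)$, we can write $Tw=\lambda y$ with a unit vector $y\in\operatorname{col}(E)$ and a real $\lambda$, possibly zero. Choose the sign of $y$ so that $u^\top y\ge0$. Then $z=(u+y)/(1+u^\top y)$ satisfies $z^\top u=z^\top y=1$. Set
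$$T'=T-yz^\top E.\tag{1}$$
The matrix $T'-P=(I-yz^\top)E$ has smaller rank than $E$, because $I-yz^\top$ annihilates the nonzero vector $y\in\operatorname{col}(E)$. Moreover, $T'w=\lambda y-yz^\top(\lambda y-u)=y$. Hence
$$T'(I+wz^\top E)=T'+yz^\top E=T,\tag{2}$$
and we take $N=wz^\top E$. ∎

**Lemma 2.** *Let $W_1,\dots,W_L$ be invertible with product $P$, and let $R_1,\dots,R_L\ge0$ be integers. If $\operatorname{rank}(T-P)\le\sum_lR_l$, then*
$$T=\widehat W_L\cdots\widehat W_1\quad\text{for some matrices with}\quad\operatorname{rank}(\widehat W_l-W_l)\le R_l\ \text{ for all } l\in[L].$$

*Proof.* We use induction on $\sum_lR_l$. If $T=P$, change nothing. Otherwise let $j$ be the first index with $R_j>0$, and write $T=T'(I+N)$ by Lemma 1. Apply the induction hypothesis to $T'$ with $R_j$ lowered by one. The layers before $j$ have rank budget zero, so
$$T'=\widehat W_L\cdots\widehat W_jS,\qquad S=W_{j-1}\cdots W_1.$$
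Now add $\widehat W_jSNS^{-1}$, which has rank at most one, to $\widehat W_j$. The product becomes $T'+T'N=T$. ∎

The rank condition is also necessary. If we adapt the factors one at a time, the $l$-th change alters the product by a matrix of rank at most $R_l$. The adapted products are therefore exactly the matrices $P+A$ with $\operatorname{rank}A\le\rho:=\sum_lR_l$. By Eckart–Young–Mirsky, every $T$ satisfies
$$\min_{\operatorname{rank}\Delta W_l\le R_l}\Big\|\prod_{l=1}^L(W_l+\Delta W_l)-T\Big\|_2=\sigma_{\rho+1}(T-P).$$
This recovers Lemma 1 of Zeng and Lee without their hypothesis that the matrices $P+\mathrm{LR}_r(T-P)$ be invertible. The hypothesis on the frozen weights cannot simply be dropped too: if $W_1=0$, every adapted product has rank at most $R_1$.

## 3 Expressive Power of FNNs with LoRA

### 3.1 Problem Setting

An FNN of width $D$ is a composition of layers $x\mapsto\mathrm{ReLU}(Wx+b)$. The target $\bar f$ has layers $(\overline W_i,\bar b_i)_{i\in[\bar L]}$. The frozen model has layers $(W_l,b_l)_{l\in[L]}$, where $L\ge\bar L$. The adapted model $f$ has layers $(W_l+\Delta W_l,\hat b_l)_{l\in[L]}$, where $\operatorname{rank}\Delta W_l\le R_l$. As in Zeng and Lee, the biases $\hat b_l$ are free and the inputs lie in a bounded set $\mathcal X\subset\mathbb R^D$.

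### 3.2 One-Layer Targets

The next lemma is the large-bias argument of Giannou et al. and of Zeng and Lee.

**Lemma 3.** *Let $\widehat W_m\cdots\widehat W_1=T$ and $b\in\mathbb R^D$, and let $\mathcal K\subset\mathbb R^D$ be bounded. With suitable biases, the FNN with weights $\widehat W_1,\dots,\widehat W_m$ equals $x\mapsto\mathrm{ReLU}(Tx+b)$ on $\mathcal K$.*

*Proof.* For $l=1,\dots,m-1$ in turn, the inputs to layer $l$ form a bounded set, so a large enough $\hat b_l$ makes all its pre-activations nonnegative. These ReLUs then act as the identity. On $\mathcal K$, the last pre-activation is therefore $Tx+c+\hat b_m$ for a constant vector $c$. Take $\hat b_m=b-c$. ∎

### 3.3 Multi-Layer Targets

Partition $[L]$ into consecutive nonempty intervals $J_1,\dots,J_{\bar L}$, and put
$$P_i=\prod_{l\in J_i}W_l,\qquad\rho_i=\sum_{l\in J_i}R_l.$$
In the *uniform partition*, each interval has $M=\lfloor L/\bar L\rfloor$ layers, except that the last also takes the remainder.

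**Theorem 3.** *Let the frozen weight matrices be invertible. If $\rho_i\ge\operatorname{rank}(\overline W_i-P_i)$ for all $i\in[\bar L]$, then there are adapters with $\operatorname{rank}\Delta W_l\le R_l$ and biases such that $f=\bar f$ on $\mathcal X$. In particular, for the uniform partition it suffices to give all layers a common rank*
$$R\ge\Big\lceil\max_{i\in[\bar L]}\operatorname{rank}(\overline W_i-P_i)/M\Big\rceil.$$

*Proof.* By Lemma 2, adapt the weights in $J_i$ so that their product is $\overline W_i$. The image of $\mathcal X$ under the first $i-1$ target layers is bounded. By Lemma 3, choose the biases in $J_i$ so that these layers compute the $i$-th target layer on that image. Composing over $i$ gives $f=\bar f$ on $\mathcal X$. The last claim holds because $\rho_i\ge RM$. ∎

This completes the proof of the main theorem. Assumptions 1 and 2 of Zeng and Lee both include invertibility of the frozen weights, so Theorem 3 applies whenever their theorems do.

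**Corollary 4.** *Let the entries of the frozen weight matrices be independent with continuous distributions, and let $R\ge D/M$. With probability one, every target of depth $\bar L$ can be represented exactly on $\mathcal X$ with adapters of rank at most $R$.*

*Proof.* No rank exceeds $D$, so we need only that such a matrix is almost surely invertible. Its determinant is an affine function of the top-left entry. The slope is a minor, which is almost surely nonzero by induction on $D$. Given the other entries, exactly one value of the top-left entry then makes the determinant vanish, and that value has probability zero. ∎

Here the target need not be random, and it may depend on the frozen model.

**Ranks Below the Threshold.** Let $\bar x_i$ be the output of the first $i$ target layers on input $x$, with $\bar x_0=x$. Put $\varepsilon_i=\sigma_{\rho_i+1}(\overline W_i-P_i)$ and $\alpha=\max_k(\|\overline W_k\|_F+\varepsilon_k)$.

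**Theorem 5.** *Let the frozen weight matrices be invertible. For any ranks $R_l$, there are adapters and biases such that*
$$\|f(x)-\bar f(x)\|_2\le\sum_{i=1}^{\bar L}\alpha^{\bar L-i}\varepsilon_i\|\bar x_{i-1}\|_2\qquad\text{for all }x\in\mathcal X.$$
*If $x\in\mathcal X$ is random with $\mathbb Exx^\top=\Sigma$, then $\mathbb E\|f(x)-\bar f(x)\|_2\le\beta\sum_i\alpha^{\bar L-i}\varepsilon_i$, where*
$$\beta=\max_{0\le i<\bar L}\Big(\sqrt{\operatorname{tr}\Sigma}\prod_{j=1}^i\|\overline W_j\|_F+\sum_{j=1}^i\|\bar b_j\|_2\prod_{k=j+1}^i\|\overline W_k\|_F\Big).$$

*Proof.* Let $T_i=P_i+\mathrm{LR}_{\rho_i}(\overline W_i-P_i)$, so that $\|T_i-\overline W_i\|_2=\varepsilon_i$ and $\|T_i\|_2\le\alpha$. By Theorem 3, we can make $f$ agree on $\mathcal X$ with the FNN whose layers are $(T_i,\bar b_i)$. Call its intermediate outputs $x_i$, with $x_0=x$. Since ReLU is 1-Lipschitz,
$$\|x_i-\bar x_i\|_2\le\alpha\|x_{i-1}-\bar x_{i-1}\|_2+\varepsilon_i\|\bar x_{i-1}\|_2.$$
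Iterating gives the first bound. The second follows from $\|\bar x_i\|_2\le\|\overline W_i\|_F\|\bar x_{i-1}\|_2+\|\bar b_i\|_2$ and $\mathbb E\|x\|_2\le\sqrt{\operatorname{tr}\Sigma}$. ∎

## 4 Expressive Power of Transformer Networks with LoRA

### 4.1 Problem Setting

We use the architecture of Zeng and Lee, which has no skip connections or normalization. Starting from $Z_0=X\in\mathbb R^{D\times n}$, block $l\in[L]$ computes
$$\mathrm{Attn}_l(Z)=\sum_{h=1}^HW_{Ol}^hW_{Vl}^hZ\,\mathrm{softmax}\big((W_{Kl}^hZ)^\top W_{Ql}^hZ\big),$$
$$Z_l=W_{2l}\,\mathrm{ReLU}\big(W_{1l}\mathrm{Attn}_l(Z_{l-1})+b_{1l}\mathbf 1^\top\big)+b_{2l}\mathbf 1^\top.$$
The output is $\mathrm{softmax}(W_oZ_L)$. The target has the same $D$, $H$ and $L$ as the frozen model. With $W_{2,0}=I$, define
$$A_l^h=W_{2,l-1}^\top(W_{Kl}^h)^\top W_{Ql}^hW_{2,l-1},\qquad B_l^h=W_{1l}W_{Ol}^hW_{Vl}^hW_{2,l-1},\qquad C=W_oW_{2L},$$
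and likewise for the target. Let $G$ be the largest rank among all $\overline A_l^h-A_l^h$, all $\overline B_l^h-B_l^h$, and $\overline C-C$. This is the maximum of the functionality gaps $G_i$ of Zeng and Lee.

### 4.2 Main Result on Transformer Networks

**Theorem 6.** *Let the frozen weight matrices and the target matrices $\overline W_{2l}$ be invertible, and let $R\ge\lceil G/2\rceil$. There are biases, and adapters of rank at most $R$ on $W_{Kl}^h,W_{Ql}^h,W_{Vl}^h,W_{Ol}^h,W_{2L}$ and $W_o$ only, such that $f(X)=\bar f(X)$ for all $X$.*

*Proof.* Apply Lemma 2 to each $A_l^h$ and each $B_l^h$ with ranks $(0,R,R,0)$, and to $C$ with ranks $(R,R)$. Every matrix that receives an adapter occurs in only one of these products. Hence all the products can be made equal to their targets at once.

Put $c_l=\overline W_{2l}^{-1}\bar b_{2l}$, and choose $\hat b_{1l}=\bar b_{1l}$ and $\hat b_{2l}=\widehat W_{2l}c_l$. Define $Y_0=X$ and
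$$Y_l=\mathrm{ReLU}\Big(\sum_h\overline B_l^hY_{l-1}\,\mathrm{softmax}\big(Y_{l-1}^\top\overline A_l^hY_{l-1}\big)+\bar b_{1l}\mathbf 1^\top\Big)+c_l\mathbf 1^\top.$$
By induction on $l$, block $l$ outputs $\overline W_{2l}Y_l$ in the target and $\widehat W_{2l}Y_l$ in the adapted model. Both networks therefore output $\mathrm{softmax}(\overline CY_L)$. ∎

This contains Theorem 7 of Zeng and Lee, whose assumption includes ours. Their single-head variant has no $W_{Ol}$ and adapts $W_{1l}$ instead. It follows in the same way, with ranks $(R,R,0)$ on the factors of $B_l=W_{1l}W_{Vl}W_{2,l-1}$ from left to right. Since $G\le D$, rank $\lceil D/2\rceil$ suffices almost surely when both models have independent, continuously distributed weight entries.

## 5 Examples

Both examples have $D=L=2$, $W_1=W_2=I$ and $R=1$. Neither satisfies the original non-singularity assumption.

**An Invertible Target.** Let $T=\begin{pmatrix}0&1\\1/2&3/2\end{pmatrix}$. The rows of $E=T-I$ are orthogonal and the first is longer. Thus $I+\mathrm{LR}_1(E)=\begin{pmatrix}0&1\\0&1\end{pmatrix}$, which is singular, and the SVD construction cannot continue past the first layer. In Lemma 1, take $u=w=e_1$ and $y=e_2$, so that $z=e_1+e_2$. Identity (2) reads
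$$T=\begin{pmatrix}0&1\\1&0\end{pmatrix}\begin{pmatrix}1/2&3/2\\0&1\end{pmatrix},$$
and each factor differs from $I$ by a matrix of rank one.

**A Singular Target.** Let $T=0$. Taking $u=w=y=z=e_1$ gives $T=\operatorname{diag}(1,0)\operatorname{diag}(0,1)$. In every solution, both adapted layers are nonzero and their product is zero, so both are singular. No construction that inverts an adapted layer can reach this target.

## 6 Conclusions

The exact representation theorems for LoRA follow from identity (2), applied once for each unit of rank. For FNNs, the only non-singularity needed is that of the frozen weights, so the thresholds of Zeng and Lee hold for every target. The rank condition is necessary for linear models. We make no such claim for ReLU networks, where adapters that exploit the nonlinearity may succeed with smaller ranks.

## Appendix A: The Constant in the Error Bound

This appendix has no bearing on the exact representation theorems.

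Our $\beta$ is the expression that Zeng and Lee reach in the proof of their Theorem 5, with $\operatorname{tr}\Sigma$ in place of $\|\Sigma\|_F$. (Their statement also ends the last product at $i-1$, unlike their proof.) Their proof identifies $\mathbb E\|x\|_2^2$ with $\|\Sigma\|_F$, whereas it equals $\operatorname{tr}\Sigma$. The following example shows that the bound with $\|\Sigma\|_F$ can fail for every choice of adapter and bias.

Let $D\ge2$, $L=\bar L=R=1$ and $a=D^{-1/2}$. Take $\overline W_1=aI$, $\bar b_1=0$ and $W_1=2aI$, and let $x$ be uniform on $[-1,1]^D$. Their Assumption 1 holds. Since $\Sigma=I/3$, $\|\overline W_1\|_F=1$ and $\varepsilon_1=a$, their bound on $\mathbb E\|f(x)-\bar f(x)\|_2$ equals $D^{-1/4}/\sqrt3$.

Every adapted model has the form $f(x)=a\,\mathrm{ReLU}(2x+pq^\top x+c)$ with $q\ne0$. From here on, subscripts denote coordinates. Let $k$ maximize $|q_k|$, fix $j\ne k$, and put $d=e_j-(q_j/q_k)e_k$, so that $q^\top d=0$. Write $x=x'+td$ with $x'_j=0$. This change of coordinates preserves volume.

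Consider the region where $|t|\le\frac12$, $|x'_k|\le\frac12$, and the remaining coordinates lie in $[-1,1]$. It is contained in the cube and has probability $\frac14$. On it,
$$f_j(x)-\bar f_j(x)=a\big(\mathrm{ReLU}(2t+s)-\mathrm{ReLU}(t)\big),$$
where $s$ depends only on $x'$. Hence $\mathbb E|f_j(x)-\bar f_j(x)|\ge a\kappa/4$, where
$$\kappa=\inf_{s\in\mathbb R}\int_{-1/2}^{1/2}\big|\mathrm{ReLU}(2t+s)-\mathrm{ReLU}(t)\big|\,dt.$$
The integral is positive and continuous in $s$, equals $\frac18$ for $s\le-1$, and tends to infinity as $s\to\infty$. So $\kappa$ is a positive absolute constant. Summing over $j\ne k$ and using $\|v\|_2\ge D^{-1/2}\|v\|_1$, we obtain
$$\mathbb E\|f(x)-\bar f(x)\|_2\ge\frac{\kappa(D-1)}{4D}\ge\frac\kappa8.$$
This exceeds $D^{-1/4}/\sqrt3$ for large $D$.
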